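\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\one{{\mathbf 1}}
\def\da{{\mathsf a}}
\def\db{{\mathsf b}}
\def\dc{{\mathsf c}}
\let\phi\varphi
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\bf The worst-case Shannon complexity of\\ bipartite secret sharing is $\Theta(\sqrt n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Shannon complexity $\kappa$ of an access structure is the largest lower
bound on the relative share size that follows from the Shannon inequalities.
Csirmaz, Mat\'u\v s and Padr\'o computed it for several families of bipartite
access structures, and asked whether in the bipartite case it can grow
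linearly with the number $n$ of participants. We prove that
$\kappa=O(\sqrt n)$ for every bipartite access structure. Their regular
staircases of height 1 attain this order. More generally, the Shannon
inequalities allow relative share sizes $H$ and $V$ in the two classes
whenever $H,V\ge C$ and $HV\ge Cn$, and this is best possible apart from the
absolute constant $C$. These results limit the entropy method; they do not
provide schemes with such shares. We also construct optimal linear schemes
for the staircases of height 1 whose Shannon complexity $\kappa_0$ was found
by those authors: the ones which start off the vertical axis and have all
widths at least $\max\{2,\kappa_0\}$. The widths need not be equal.
\end{abstract}

\section{Introduction}

In a secret sharing scheme each of $n$ participants receives a share. Qualified
coalitions can compute the secret from their shares, and the other coalitions
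learn nothing about it. The qualified coalitions form the \emph{access
structure} $\Gamma$, an upward closed family of subsets of $[n]$ with
$[n]\in\Gamma$ and $\emptyset\notin\Gamma$. Our terminology follows
\cite{CMP}.

Denote the secret by $0$. A polymatroid $(0\cup[n],h)$ \emph{realizes}
$\Gamma$ if
\begin{equation}\label{eq:realize}
 h(0\cup I)=\begin{cases} h(I) &\mbox{if } I\in\Gamma,\\
                          h(I)+1 &\mbox{if } I\notin\Gamma.\end{cases}
\end{equation}
The \emph{share size} of participant $k$ is $h(k)$. The \emph{Shannon
complexity} $\kappa(\Gamma)$ is the minimum, over all realizations, of the
largest share size. Allowing only multiples of entropic, or of linear,
polymatroids gives the infima $\sigma(\Gamma)$ and $\lambda(\Gamma)$. These are
the optimal information ratios of general and of linear schemes, and
$\kappa\le\sigma\le\lambda$. Csirmaz \cite{Cs97} proved that
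$\kappa(\Gamma)\le n$, and gave examples with
$\kappa(\Gamma)=\Omega(n/\log n)$. Williamson \cite{Wil} recently found
examples with $\kappa(\Gamma)\ge n/6$. Thus for general access structures the
worst case has order $n$.

The access structure is \emph{bipartite} if $[n]$ splits into classes $N_1$ and
$N_2$, of sizes $n_1$ and $n_2$, so that the lattice point
$(|I\cap N_1|,|I\cap N_2|)$ decides whether $I$ is qualified. The minimal
qualified points $(i_1,j_1),\dots,(i_\ell,j_\ell)$, listed from left to right,
form the \emph{staircase} of $\Gamma$. Its \emph{widths} are
$w_k=i_{k+1}-i_k$, and its \emph{heights} are $j_k-j_{k+1}$.

Bipartite access structures were introduced by Padr\'o and S\'aez \cite{PS}.
Farr\`as, Metcalf-Burton, Padr\'o and V\'azquez \cite{FMPV} reduced the
computation of their Shannon complexity to a linear program on the grid.
Csirmaz, Mat\'u\v s and Padr\'o \cite{CMP} solved this program for three
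families of staircases. In two of them $\kappa<2$. In the third one all heights
are $1$, $i_1>0$, and $w_k\ge\max\{2,\kappa_0\}$ for every $k$, where
\begin{equation}\label{eq:kappa0}
 \kappa_0=1+\frac{\ell-1}{1+\sum_{k<\ell}1/(w_k-1)}.
\end{equation}
For this family $\kappa(\Gamma)=\kappa_0$, which can be as large as
$\sqrt n/2$. In the other direction, treating each minimal point separately
gives $\kappa(\Gamma)\le\ell\le n/2+1$, and we know of no earlier $o(n)$ bound
valid for all staircases. Whether $\kappa(\Gamma)>cn$ holds for some $c>0$ and
arbitrarily large bipartite $\Gamma$ is stated as an open problem in
\cite{CMP}.

\subsection*{Main results}

a) The problem has a negative answer. By Corollary \ref{cor:main}, the largest
Shannon complexity of a bipartite access structure on $n$ participants is
$\Theta(\sqrt n)$. Hence the regular staircases of height 1 from \cite{CMP} are
extremal, up to a constant factor, among all staircases. The upper bound
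concerns $\kappa$ only, not $\sigma$ or $\lambda$.

b) Theorem \ref{thm:main} determines, up to constant factors, the whole
worst-case tradeoff between the two classes. Every bipartite $\Gamma$ has a
polymatroidal realization with share sizes at most $H$ in $N_1$ and at most $V$
in $N_2$, provided that $H,V\ge C$ and $HV\ge Cn$. This fails for some $\Gamma$
when $H,V\ge1$ and $HV\le n/9$.

The proof has two steps. In Section \ref{sec:concave} the $H\times V$ rectangle
of possible gradients is cut into convex cells, indexed by points along the
staircase. The Legendre dual of this partition is a submodular function, and
comparing areas gives the bound up to a logarithmic factor. In Section
\ref{sec:main} this factor is removed by local corrections.

c) In Section \ref{sec:linear} we show that
$\lambda(\Gamma)=\sigma(\Gamma)=\kappa_0$ for the entire third family above. In
\cite{CMP} this was proved when all widths are equal.

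\section{Definitions and basic tools}\label{sec:tools}

All constants, including those hidden in $O(\cdot)$, are absolute. Vectors are
compared coordinatewise, and $\one=(1,1,1)$. For $f:\Z^2\to\R$ let
$\Delta_xf(i,j)=f(i+1,j)-f(i,j)$ and $\Delta_yf(i,j)=f(i,j+1)-f(i,j)$. The
\emph{defects} of $f$ are
\begin{align*}
 \da f(i,j)&=2f(i,j)-f(i-1,j)-f(i+1,j),\\
 \db f(i,j)&=2f(i,j)-f(i,j-1)-f(i,j+1),\\
 \dc f(i,j)&=f(i+1,j)+f(i,j+1)-f(i,j)-f(i+1,j+1),
\end{align*}
and we write $\delta f=(\da f,\db f,\dc f)$. The same notation is used for
functions on $\R^2$. The function $f$ is \emph{submodular} if $\delta f\ge0$,
that is, if $\Delta_xf$ and $\Delta_yf$ are non-increasing in both coordinates.
It is a \emph{$(P,Q)$-function} if, in addition, $0\le\Delta_xf\le P$ and
$0\le\Delta_yf\le Q$. It \emph{covers} the set $Z$ if $\delta f\ge\one$ at every
point of $Z$.

If $f$ is a $(P,Q)$-function, then so are $f(\min\{i,0\},j)$ and
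$\min\{f,0\}$. For the latter, note that its differences are
$\min\{\Delta f,\max\{-f,0\}\}$. The continuous versions of both truncations
appear in \cite{Cs20}.

An \emph{antichain} is a finite set of points which can be listed so that the
first coordinates strictly increase and the second coordinates strictly
decrease. The words \emph{earlier} and \emph{later} refer to this order. A
$W\times T$ \emph{box} is an axis-parallel rectangle of width $W$ and height
$T$.

The pair $(H,V)$ is \emph{feasible} for a bipartite $\Gamma$ if some polymatroid
realizing $\Gamma$ has share sizes at most $H$ in $N_1$ and at most $V$ in
$N_2$. Qualified and unqualified points are always taken from
$[0,n_1]\times[0,n_2]$. The next lemma is a convenient form of the reduction
used in \cite{CMP,FMPV}.

\begin{lemma}\label{lem:realize}
Suppose that the $(P,Q)$-function $f$ satisfies
\begin{itemize}
\item[\upshape a)] $\da f\ge1$ at the leftmost qualified point of each row,
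\item[\upshape b)] $\db f\ge1$ at the lowest qualified point of each column,
\item[\upshape c)] $\dc f\ge1$ at each maximal unqualified point.
\end{itemize}
Then $(P+1,Q+1)$ is feasible for $\Gamma$.
\end{lemma}
\begin{proof}
Put $h(I)=f(|I\cap N_1|,|I\cap N_2|)-f(0,0)+|I|$, and extend $h$ by
(\ref{eq:realize}). The term $|I|$ ensures that the extension is monotone. It
remains to check $h(kJ)+h(k'J)\ge h(J)+h(kk'J)$ for distinct $k,k'\notin J$.
If $k$ or $k'$ is the secret, this holds because $\Gamma$ is upward closed.
Otherwise the difference of the two sides is a defect of $f$ plus a term coming
from (\ref{eq:realize}). This term is negative only if $J=0\cup I$, where $I$ is
unqualified while $kI$ and $k'I$ are qualified. In that case the term is $-1$,
and the defect is one of those listed in a)--c).
\end{proof}

Our lower bounds are instances of the following result.

\begin{theorem}[{\cite[Theorem 4.3 and its proof]{CMP}}]\label{thm:CMP}
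Let all heights of $\Gamma$ be $1$, let $i_1>0$, and let $w_k\ge2$ for all $k$.
Every feasible pair $(H,V)$ satisfies
$$
  H\ge \ell-\sum_{k<\ell}\frac{V-1}{w_k-1}.
$$
In particular, $\kappa(\Gamma)\ge\kappa_0$.
\end{theorem}

\section{Submodular functions from power diagrams}\label{sec:concave}

Fix an antichain $Z\subset\Z^2$ lying in a $W\times T$ box, where $W,T\ge1$, and
fix $P,Q\ge4$. Our goal is to cover $Z$ by an $(O(P),O(Q))$-function.

Let $\eta=1/(48(P+Q))$. For each $v\in Z$ choose two points of $\R^2$, the
\emph{twins} of $v$: one within distance $\eta$ of $v$, the other within
distance $\eta$ of $v+(\frac12,-\frac12)$. The chosen points are called
\emph{sites}, and we choose them so that no three are collinear. They form an
antichain $S$ in which the twins of each $v$ are consecutive. Any two sites
differ by at least $1/3$ in both coordinates.

Points of the rectangle $\Omega=[0,P]\times[0,Q]$ are denoted by $\pi=(p,q)$.
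For a vector $t\in\R^S$ define
\begin{align*}
 u(\pi)&=\max_{z\in S}\,\bigl(t_z-\langle\pi,z\rangle\bigr),\\
 R_z&=\{\pi\in\Omega:\ u(\pi)=t_z-\langle\pi,z\rangle\} &&(z\in S),\\
 F(w)&=\min_{\pi\in\Omega}\,\bigl(u(\pi)+\langle\pi,w\rangle\bigr) &&(w\in\R^2).
\end{align*}
The convex \emph{cells} $R_z$ cover $\Omega$ and have disjoint interiors. They
form a power diagram, as in semi-discrete optimal transport \cite{AHA}. Let
$P_z$ and $Q_z$ be the lengths of the horizontal and vertical projections of
$R_z$; both are zero for an empty cell. The function $F$ is concave and
piecewise linear, and its gradient lies in $\Omega$. By Legendre duality
\cite[Theorem 23.5]{Roc}, the superdifferential $\partial F(w)$ is the set of
those $\pi$ at which the minimum is attained.

A \emph{link} is either a segment joining two sites, or an axis-parallel
half-line starting at a site. At the site $z$, the segments to later sites and
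the half-lines going right and down are \emph{outgoing}; the other links at $z$
are \emph{incoming}. The \emph{dual} of the segment $e=zz'$ is
$e^*=R_z\cap R_{z'}$. The duals of the half-lines going right, left, up and down
from $z$ are the intersections of $R_z$ with the lines $p=0$, $p=P$, $q=0$ and
$q=Q$, respectively.

Thus $e^*$ is empty, a point, or a segment perpendicular to $e$. In the last
case $e$ is called a \emph{crease}. Let $p_e$ and $q_e$ be the lengths of the
horizontal and vertical projections of $e^*$. If $e$ is a segment of width $X_e$
and height $Y_e$, then
\begin{equation}\label{eq:slope}
  p_eX_e=q_eY_e.
\end{equation}

\begin{lemma}\label{lem:diagram}
For every $t$ the following hold.
\begin{itemize}
\item[\upshape a)] If $R_z\ne\emptyset$, then $\partial F(z)=R_z$. At inner
points of a crease $e$ we have $\partial F=e^*$. Different creases have no
common inner point.
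\item[\upshape b)] The sum of $(p_e,q_e)$ over the outgoing links at $z$ is
$(P_z,Q_z)$. The same is true for the incoming links.
\item[\upshape c)] The distributional derivatives $-F_{xx}$, $-F_{yy}$,
$-F_{xy}$ are non-negative measures. Along a crease $e$ they are equal to
$p_e|dy|$, $q_e|dx|$, and $p_e|dx|=q_e|dy|$, respectively. In particular, $F$
restricts to a $(P,Q)$-function on $\Z^2$.
\end{itemize}
\end{lemma}
\begin{proof}
a) On $\Omega$ we have $u(\pi)+\langle\pi,z\rangle\ge t_z$, with equality
exactly on $R_z$. This gives the first claim. A proper convex combination of
these inequalities for $z$ and $z'$ is tight exactly on $R_z\cap R_{z'}$, which
gives the second claim for segments. For $w=z+(s,0)$ with $s>0$ we have
$u(\pi)+\langle\pi,w\rangle\ge t_z+sp\ge t_z$, with equality exactly on $e^*$.
The other half-lines are similar. Two creases with a common inner point
therefore have the same dual, so they are parallel and overlap. By the choice of
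the sites they coincide.

b) The cell $R_z$ is an intersection of half-planes, one for each link $e$ at
$z$, and the boundary of this half-plane meets $R_z$ in $e^*$. For an outgoing
link the half-plane has the form $\alpha p-\beta q\ge\gamma$ with
$\alpha,\beta\ge0$. For an incoming link it has the form
$\alpha p-\beta q\le\gamma$ with $\alpha,\beta\ge0$. No two of the boundary
lines coincide, so $R_z$ is empty, a point, or a two-dimensional polygon. The
claim is trivial in the first two cases. In the third one, the sides facing up
or left are the duals of the outgoing creases, and the sides facing down or
right are the duals of the incoming creases. Project them to the two axes.

c) The second derivatives of $F$ are carried by the edges separating its domains
of linearity. At an inner point $w$ of such an edge, $\partial F(w)$ is the
segment joining the gradients on the two sides. The function
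$u(\pi)+\langle\pi,w\rangle$ is affine on each cell, so its set of minimizers
meets each cell in a face. Hence $\partial F(w)$ contains a side of a
two-dimensional cell, and by the proof of b) it is parallel to a non-negative
vector. As $F$ is concave, neither partial derivative increases when the edge is
crossed upwards or to the right. Across a crease $e$ the gradient drops by
$(p_e,q_e)$, which gives the stated formulas.
\end{proof}

The site $z$ is \emph{narrow} if $P_z<1$, \emph{low} if $Q_z<1$, and
\emph{large} if it is neither narrow nor low. Define the $(8P,8Q)$-function
$$
  \widetilde F(i,j)=4F(i,j)+4F(i,j-1).
$$

\begin{lemma}\label{lem:twins}
If both twins of $v\in Z$ are large, then $\delta\widetilde F(v)\ge\one$.
\end{lemma}
\begin{proof}
Let $z$ be the earlier twin and $z'$ the later one. Concavity and
$\partial F(z)=R_z$ give $\da F(z)\ge P_z\ge1$ and $\db F(z)\ge Q_z\ge1$.

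Let $\mu$ be the $(-F_{xy})$-measure of the box with diagonal $zz'$. We claim
that $\mu\ge1/3$. Call an outgoing crease at $z$ \emph{flat} if it runs above
this diagonal, and \emph{steep} if it runs below it. Since $z$ and $z'$ are
consecutive, a flat crease traverses the full width of the box and continues
beyond it. Hence it contributes at least $p_e/3$ to $\mu$. Likewise a steep
crease contributes at least $q_e/3$. Both estimates apply to the diagonal.

If there is no steep crease, then $\mu\ge P_z/3$ by Lemma \ref{lem:diagram} b).
If there is no flat crease, then $\mu\ge Q_z/3$. If both kinds occur, then every
incoming link at $z'$ other than the diagonal crosses one of them. So the
diagonal is the only incoming crease at $z'$, and $\mu\ge P_{z'}/3$. This proves
the claim.

The box lies in the unit square with top left corner $z$, thus
$\dc F(z-(0,1))\ge1/3$. Replacing $z$ by $v$ changes each defect by at most
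$4\eta(P+Q)=1/12$. Therefore $\da F(v)$, $\db F(v)$ and $\dc F(v-(0,1))$ are all
at least $1/4$.
\end{proof}

The vector $t$ will be found by the Knaster--Kuratowski--Mazurkiewicz lemma
\cite{KKM}. It says that closed sets indexed by the vertices of a simplex have a
common point, provided that each face is covered by the sets belonging to its
vertices.

\begin{lemma}\label{lem:kkm}
Let a closed set $K_z\subseteq\R^S$ be given for each site $z$. Suppose that for
every $t$ the cells $R_z$ with $t\notin K_z$ have total area less than $PQ$.
Then some $t$ belongs to all $K_z$.
\end{lemma}
\begin{proof}
Take the simplex $\{t\ge0:\sum t_z=M\}$, with $M$ so large that on this simplex
$t_z=0$ implies $R_z=\emptyset$. For each of its points $t$ there is a non-empty
cell $R_z$ with $t\in K_z$, and then $t_z>0$. This is the required covering
condition.
\end{proof}

The relation $\pi\in R_z$ is closed in $(t,\pi)$, and $\Omega$ is compact.
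Consequently $P_z$, $Q_z$, $p_e$ and $q_e$ are upper semicontinuous functions of
$t$. In particular, being large is a closed condition on $t$.

To estimate areas we sort the segment links by height. The \emph{head} of a
segment is its later endpoint. Its \emph{scale} is the power of two $L\ge1/4$
with $L\le Y_e<2L$. An \emph{$L$-strip} is a set $U=\R\times[kL,(k+1)L)$ with
$k\in\Z$. Let $W_U$ be the largest horizontal distance between sites in
$\R\times[kL,(k+3)L)$, or zero if there are no such sites. The following facts
are immediate.
\begin{itemize}
\item[(S1)] An $L$-strip contains at most $3L+1\le7L$ sites.
\item[(S2)] A segment of scale $L$ with head in the $L$-strip $U$ has
$X_e\le W_U$.
\item[(S3)] The sum of $W_U$ over all $L$-strips is at most $3(W+1)$.
\end{itemize}

\begin{lemma}\label{lem:area}
Let $S'$ be a set of narrow sites, and let $E$ be the set of segments with head
in $S'$. The total area of the cells of $S'$ is at most
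\begin{equation}\label{eq:area}
  Q+\sum_{e\in E}p_e\frac{X_e}{Y_e}.
\end{equation}
The segments of any single scale contribute $O(W)$ to this sum.
\end{lemma}
\begin{proof}
The area of a narrow cell is at most $Q_z$, which is the sum of $q_e$ over the
incoming links at $z$. Half-lines going up have $q_e=0$. The duals of the
half-lines going left are non-overlapping parts of the right side of $\Omega$,
so together they contribute at most $Q$. For segments use (\ref{eq:slope}).

At a narrow site the incoming values $p_e$ add up to less than $1$. By (S1) and
(S2), the segments of scale $L$ with head in $U$ contribute at most
$7L\cdot W_U/L$. Now apply (S3).
\end{proof}

Exchanging the two coordinates, which also reverses the order of the sites,
gives the corresponding statement for low sites.

\begin{proposition}\label{prop:log}
There is a constant $C_1$ with the following property. Let $W\ge T\ge3$, let
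$P,Q\ge C_1$, and let $PQ\ge C_1W\log T$. Then every lattice antichain in a
$W\times T$ box is covered by some $(P,Q)$-function.
\end{proposition}
\begin{proof}
There are $O(\log T)$ scales. By Lemma \ref{lem:area} and its mirror image, the
cells of the narrow and the low sites have total area at most
$$
 P+Q+O(W\log T+T\log W)\le PQ/2+O(W\log T).
$$
This is less than $PQ$ once $PQ/(W\log T)$ exceeds a suitable constant. Lemma
\ref{lem:kkm} then gives a $t$ for which every site is large, and $\widetilde F$
covers the antichain by Lemma \ref{lem:twins}. Apply this with $P/8$ and $Q/8$
in place of $P$ and $Q$.
\end{proof}

\section{Shannon complexity of arbitrary staircases}\label{sec:main}

To remove the logarithm, the contributions of the different scales to
(\ref{eq:area}) must become summable. The plan is as follows. If many creases of
similar shape end close to each other, then an average of translates of $F$ has
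positive defects on a whole box. This surplus can absorb a local correction
which covers the points of $Z$ there, and their cells need not be large.

The surplus is available only to the left of the heads of those creases, so the
correction has to be one-sided. We construct it first.

\begin{lemma}\label{lem:local}
There is a constant $C_2$ such that the following holds for all sufficiently
large integers $L$ and all integers $D\ge L$. For every lattice antichain
$Z\subset[-D,-L^{0.9}]\times[-L,L]$ there is a function $\phi:\Z^2\to\R$ which
vanishes outside $[-2D,0]\times[-2L,2L]$, and for which
$$
 \delta\phi+C_2L^{0.9}\Bigl(\frac1D,\frac D{L^2},\frac1L\Bigr)
$$
is non-negative everywhere and is at least $\one$ on $Z$.
\end{lemma}
\begin{proof}
Put $\rho=L^{0.9}$ and $d=\max\{\rho,DL^{-0.6}\}$. Let $Z_1$ consist of the
points $(i,j)\in Z$ with $i\le-d$, and let $Z_2=Z\setminus Z_1$.

Proposition \ref{prop:log}, applied to a $2D\times2L$ box, gives a
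$(\rho,DL^{-0.8})$-function $g_1$ covering $Z_1$. Normalize it so that
$g_1(0,-3L)=0$, and define the $(2\rho,DL^{-0.8})$-function
$$
  \psi_1(i,j)=\min\{g_1(i,j)+\rho i,\ 0\}.
$$
Suppose $|j|\le3L$. For $i\ge0$ we have $g_1\ge0$, so $\psi_1=0$. For
$i\le-d/2$ we have $g_1\le6DL^{0.2}\le DL^{0.3}/2\le\rho d/2$, so
$\psi_1=g_1+\rho i$. Thus $\psi_1$ covers $Z_1$.

If $Z_2$ is empty, put $\psi_2=0$. Otherwise $d>\rho$, which means that
$d=DL^{-0.6}$ and $D>L^{1.5}$. Then $Z_2$ lies in a $2DL^{-0.5}\times2L$ box
whose width is at least its height. Moreover $DL^{-1.3}\ge L^{0.2}$. So
Proposition \ref{prop:log} gives a $(\rho,DL^{-1.3})$-function $g_2$ covering
$Z_2$. Put
$$
  \psi_2(i,j)=g_2(\min\{i,0\},j)-g_2(0,j).
$$
The first term is submodular and covers $Z_2$. The second term affects only the
defect $\db$, and lowers it by at most $DL^{-1.3}\le\rho D/L^2$.

Let $\psi=\psi_1+\psi_2$. Then $\delta\psi+(0,\rho D/L^2,0)$ is non-negative
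everywhere and is at least $\one$ on $Z$. Within the box $|i|\le3D$, $|j|\le3L$
the function $\psi$ vanishes for $i\ge0$, and satisfies
$$
 |\Delta_x\psi|\le3\rho,\qquad |\Delta_y\psi|\le\rho D/L,\qquad |\psi|\le9\rho D.
$$
Fix a smooth function $\chi_0:\R\to[0,1]$ which is $1$ on $[-3/2,3/2]$ and $0$
outside $[-2,2]$. Put $\chi(i,j)=\chi_0(i/D)\chi_0(j/L)$ and $\phi=\chi\psi$.
The support of $\phi$ is as required.

Apply the product rule for differences twice. Each defect of $\phi$ at a point
equals the corresponding defect of $\psi$, multiplied by the value of $\chi$ at
a neighboring point, plus an error. Since
$\Delta_x^r\Delta_y^s\chi=O(D^{-r}L^{-s})$ for $r+s\le2$, the errors for $\da$,
$\db$ and $\dc$ are, respectively,
$$
 O\Bigl(\frac1D\,\rho+\frac{\rho D}{D^2}\Bigr),\qquad
 O\Bigl(\frac1L\,\frac{\rho D}L+\frac{\rho D}{L^2}\Bigr),\qquad
 O\Bigl(\frac1L\,\rho+\frac1D\,\frac{\rho D}L+\frac{\rho D}{DL}\Bigr).
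$$
The claim follows, as $0\le\chi\le1$, and $\chi=1$ at all neighbors of the
points of $Z$.
\end{proof}

\begin{theorem}\label{thm:cover}
There is a constant $C_3\ge1$ with the following property. Let $W,T\ge1$, let
$P,Q\ge C_3$, and let $PQ\ge C_3(W+T)$. Then every lattice antichain $Z$ in a
$W\times T$ box is covered by some $(P,Q)$-function.
\end{theorem}
\begin{proof}
We use the notation of Section \ref{sec:concave}. It suffices to find an
$(O(P),O(Q))$-function. Fix a constant $L_0\ge8$ such that Lemma
\ref{lem:local} applies to every integer $L\ge L_0$, and for such $L$
\begin{equation}\label{eq:L0}
  L^{0.95}/3\ge L^{0.9}+5,\qquad L^{0.04}\ge96\,C_2.
\end{equation}

\smallskip
\textbf{Bundles.} For a segment link $e$ of scale $L$, let $D$ be the power of
two with $4D\le X_e<8D$. The segment is \emph{long} if $D\ge L\ge L_0$. A
\emph{bundle} $G$ consists of all long segments with given $L$ and $D$ whose
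heads lie in a given set
$$
  [k'D,(k'+1)D)\times[kL,(k+1)L),\qquad k,k'\in\Z,
$$
called the \emph{tile} of $G$. The non-empty bundles partition the long
segments, and they do not depend on $t$. Write $\tau=L^{0.95}$. The
\emph{$G$-weight} of a site $z$ is
$$
  \min\Bigl\{1,\ \sum\{p_e: e\in G\mbox{ has head }z\}\Bigr\}.
$$
We say that $G$ \emph{serves} $z$ if $z$ lies in the tile of $G$, and the sites
later than $z$ have total $G$-weight at least $2\tau$. By upper semicontinuity
this is a closed condition on $t$.

Exchanging the two coordinates in these definitions gives the \emph{mirror
bundles}. A site is \emph{served} if some bundle or mirror bundle serves it.

\smallskip
\textbf{Choosing $t$.} Let $t$ be arbitrary, and let $S'$ be the set of narrow
sites which are not served. We claim that the sum in (\ref{eq:area}) is $O(W)$.

The scales below $L_0$ contribute $O(W)$ by Lemma \ref{lem:area}. Segments with
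$D<L$ have $X_e/Y_e<4$, so they contribute at most $4|S|=O(W)$. For the long
segments fix the scale $L$ and the $L$-strip $U$ containing the head. Those with
$D\le W_U/L$ have $X_e/Y_e\le8W_U/L^2$, so by (S1) they contribute $O(W_U/L)$.

By (S2) the remaining ones satisfy $W_U/L<D\le W_U/4$. This leaves at most
$\log_2L$ values of $D$. For each value there are at most
$W_U/D+2\le2W_U/D$ non-empty bundles. Let $G$ be one of them. As the sites of
$S'$ are narrow, $\sum_{e\in G\cap E}p_e$ equals the total $G$-weight of $S'$.
The earliest site of $S'$ in the tile, if there is one, is not served. Hence
this total is less than $2\tau+1\le3\tau$, and $G$ contributes at most
$3\tau\cdot8D/L$.

Altogether the pair $(L,U)$ contributes $O(W_UL^{-0.05}\log L)$. Summing over
$U$ by (S3), and then over the powers of two $L$, proves the claim.

The mirror argument applies to the low sites. Thus the cells of the sites which
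are neither large nor served have total area at most $P+Q+O(W+T)$. This is less
than $PQ$ when $C_3$ is large enough. By Lemma \ref{lem:kkm} we can fix $t$ so
that \emph{every site is large or served}.

\smallskip
\textbf{The correction for one bundle.} Suppose that the bundle $G$ serves some
site. Let $Z_G$ be the set of points of $Z$ which have a twin served by $G$. Let
$z^*=(x^*,y^*)$ be the latest site such that $z^*$ and the later sites have
total $G$-weight at least $\tau$. This total is less than $\tau+1$, and $z^*$
lies in the tile.

A site served by $G$ is earlier than $z^*$, and more than $\tau-1$ sites lie
strictly between the two. So it is more than $\tau/3$ to the left of $z^*$.
Move the origin to the lattice point $(\lfloor x^*\rfloor-3,\ (k+\frac12)L)$. By
(\ref{eq:L0}), in the new coordinates
$$
  Z_G\subset[-D,-L^{0.9}]\times[-L,L].
$$
Let $\phi_G$ be the function which Lemma \ref{lem:local} provides for $Z_G$. Its
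defects vanish outside
$$
  B_G=[-2D-1,1]\times[-2L-1,2L+1].
$$

Let $G^*$ consist of the segments of $G$ whose head is $z^*$ or a later site, so
that $\sum_{e\in G^*}p_e\ge\tau$. In the new coordinates each of these segments
spans at least the interval $4-3D\le x\le3$, and stays within $|y|\le3L$.
Consider the average
$$
  F_L(x,y)=\frac1{12L}\int_{-6L}^{6L}F(x,y+s)\,ds.
$$
It restricts to a $(P,Q)$-function. Averaging spreads the measures of Lemma
\ref{lem:diagram} c) uniformly in the vertical direction. A segment $e\in G^*$
therefore contributes to $-(F_L)_{xx}$, $-(F_L)_{yy}$, $-(F_L)_{xy}$ the
constant densities
$$
  \frac{p_e}{12L}\Bigl(\frac{Y_e}{X_e},\frac{X_e}{Y_e},1\Bigr)
  \ge\frac{p_e}{96}\Bigl(\frac1D,\frac D{L^2},\frac1L\Bigr)
$$
on an open set containing $B_G+[-1,1]^2$. Constant lower bounds for these three
densities near $v+[-1,1]^2$ are also lower bounds for the three defects at $v$.
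Hence at each lattice point of $B_G$ the segments of $G^*$ contribute to
$\delta(L^{-0.01}F_L)$ at least
\begin{equation}\label{eq:surplus}
  \frac{L^{0.94}}{96}\Bigl(\frac1D,\frac D{L^2},\frac1L\Bigr)
  \ge C_2L^{0.9}\Bigl(\frac1D,\frac D{L^2},\frac1L\Bigr).
\end{equation}
This is the amount required by Lemma \ref{lem:local}. Different bundles consist
of different segments, so their contributions (\ref{eq:surplus}) add up where
the boxes $B_G$ overlap.

\smallskip
\textbf{Assembling the function.} Treat the mirror bundles in the same way,
using the horizontal averages $F'_L$ of $F$. In the original coordinates put
$$
  f_0=\widetilde F+\sum_L L^{-0.01}(F_L+F'_L),\qquad f=f_0+\sum_G\phi_G.
$$
Here $G$ runs over the bundles and mirror bundles which serve some site, and $L$
runs over their distinct scales. By (\ref{eq:surplus}) and Lemma
\ref{lem:local}, we have $\delta f\ge\delta\widetilde F\ge0$ everywhere, and
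$\delta f\ge\one$ on every $Z_G$. A point of $Z$ which belongs to no $Z_G$ has
two large twins, and then Lemma \ref{lem:twins} applies. Thus $f$ is submodular
and covers $Z$.

The sum of $L^{-0.01}$ over the powers of two $L\ge L_0$ is finite, so $f_0$ is
an $(O(P),O(Q))$-function. The functions $f$ and $f_0$ agree outside a finite
set. As $\Delta_xf$ is monotone along each row, and $\Delta_yf$ along each
column, the lower and upper bounds on the differences of $f_0$ hold for $f$ as
well.
\end{proof}

\begin{theorem}\label{thm:main}
There is a constant $C\ge1$ such that the following hold for every $n$.
\begin{itemize}
\item[\upshape a)] If $H,V\ge C$ and $HV\ge Cn$, then $(H,V)$ is feasible for
every bipartite access structure on $n$ participants.
\item[\upshape b)] If $H,V\ge1$ and $HV\le n/9$, then $(H,V)$ is not feasible
for some bipartite access structure on $n$ participants.
\end{itemize}
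\end{theorem}
\begin{proof}
a) Take $C=72C_3$, $P=H/6$ and $Q=V/6$. Then $P,Q\ge C_3$ and $PQ\ge2C_3n$. We
satisfy the three conditions of Lemma \ref{lem:realize} separately. The maximal
unqualified points form an antichain in an $n\times n$ box, so Theorem
\ref{thm:cover} gives a $(P,Q)$-function satisfying condition c).

The points in condition a) lie in different rows, but may share a column. Put
$N=2n$, and replace each such point $(i,j)$ by $(Ni-j,j)$. The new points form
an antichain in an $Nn\times n$ box. By Theorem \ref{thm:cover} they are covered
by a $(P,NQ)$-function $g$. Then $f(i,j)=\frac2Ng(Ni,j)$ is a
$(2P,2Q)$-function, and at each of the original points
$$
 \da f(i,j)=\frac2N\sum_{|s|<N}(N-|s|)\,\da g(Ni+s,j)\ge\frac2N(N-j)\ge1.
$$
Condition b) is symmetric. The sum of the three functions is a
$(5P,5Q)$-function satisfying all three conditions, and $(5P+1,5Q+1)\le(H,V)$.

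b) For $\ell,w\ge2$ consider the staircase
\begin{equation}\label{eq:regular}
  (i_k,j_k)=(1+(k-1)w,\ \ell-k),\qquad 1\le k\le\ell.
\end{equation}
It defines an access structure on any number $n\ge1+(\ell-1)(w+1)$ of
participants. Choose $\ell=\lceil2H\rceil$ and $w=\lceil2V\rceil$. Then
$1+(\ell-1)(w+1)\le9HV\le n$ and $(V-1)/(w-1)\le1/2$. If $(H,V)$ were feasible,
Theorem \ref{thm:CMP} would give $H\ge(\ell+1)/2>H$.
\end{proof}

\begin{corollary}\label{cor:main}
For $n\ge4$, the maximum of $\kappa(\Gamma)$ over the bipartite access
structures on $n$ participants lies between $\sqrt n/2$ and $C\sqrt n$.
\end{corollary}
\begin{proof}
For the upper bound take $H=V=C\sqrt n$. For the lower bound use
(\ref{eq:regular}) with $\ell=w=\lfloor\sqrt n\rfloor$, for which
$\kappa_0=(\ell+1)/2$.
\end{proof}

\section{Optimal linear schemes for staircases of height 1}\label{sec:linear}

A linear scheme assigns subspaces $E_0,E_1,\dots,E_n$ of a finite vector space
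to the secret and to the participants. The span $E_I$ of the subspaces of a
coalition must contain $E_0$ when $I$ is qualified, and must meet $E_0$
trivially otherwise. Our construction combines two known devices. The first is a
sum of ramp schemes, used for uniform access functions by Farr\`as, Hansen,
Kaced and Padr\'o \cite{FHKP}. The second turns a gap between the information of
qualified and unqualified coalitions into a perfect scheme, see Jafari and
Khazaei \cite{JK}. We include short proofs of the forms we need.

\begin{lemma}\label{lem:ramp}
Let $d_0=0,d_1,\dots,d_\nu$ be non-negative integers, and let
$r=\sum_{i\ge1}\max\{d_i-d_{i-1},0\}$ be their total rise. Over any field $\F$
with at least $\nu$ elements there are subspaces $U,E_1,\dots,E_\nu$ such that
$\dim E_k\le r$, and $\dim(U\cap E_I)=d_1+\dots+d_{|I|}$ for all
$I\subseteq[\nu]$.
\end{lemma}
\begin{proof}
Cutting the sequence $(d_i)$ into horizontal layers writes it as a sum of $r$
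indicator functions of intervals $(a,b]$. For one interval work in $\F^b$. Give
participant $k$ the span of $(1,\alpha_k,\dots,\alpha_k^{b-1})$, where the
$\alpha_k$ are distinct. Let $U$ consist of the vectors whose first $a$
coordinates vanish. Then $\dim(U\cap E_I)=\min\{|I|,b\}-\min\{|I|,a\}$. Take the
direct sum over the $r$ intervals.
\end{proof}

\begin{theorem}\label{thm:linear}
Let all heights of $\Gamma$ be $1$, let $i_1>0$, and let
$w_k\ge\max\{2,\kappa_0\}$ for all $k$. Then
$\lambda(\Gamma)=\sigma(\Gamma)=\kappa(\Gamma)=\kappa_0$. This value is attained
by a linear scheme over every sufficiently large finite field.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:CMP} only the scheme is needed. Put
$\theta_k=(\kappa_0-1)/(w_k-1)$, which lies in $[0,1]$. Define $A(0)=0$ and
$$
 A(i)-A(i-1)=\begin{cases}
   1 &\mbox{if } i\in\{i_1,\dots,i_\ell\},\\
   \theta_k &\mbox{if } i_k<i<i_{k+1},\\
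   0 &\mbox{otherwise.}\end{cases}
$$
Let $B(j)=\kappa_0\min\{j,j_1\}$. The increments of $A$ have total rise
$1+\sum_{k<\ell}(1-\theta_k)$, which equals $\kappa_0$ by (\ref{eq:kappa0}). The
increments of $B$ have total rise at most $\kappa_0$.

We have $A(i_k)=1+(k-1)\kappa_0$ and $j_k=j_1-k+1$. Hence
$A(i)+B(j)\ge\kappa_0j_1+1$ at all qualified points. Now let $(i,j)$ be
unqualified, and let $k\ge0$ be the number of indices $k'$ with $i_{k'}\le i$.
Then $A(i)\le k\kappa_0$ and $B(j)\le(j_1-k)\kappa_0$, so
$A(i)+B(j)\le\kappa_0j_1$.

Choose a positive integer $m$ which makes $m\kappa_0$ and all $m\theta_k$
integers, and put $s=m\kappa_0j_1$. Apply Lemma \ref{lem:ramp} to the increments
of $mA$ on $N_1$ and to those of $mB$ on $N_2$, and take the direct sum. Each
participant gets a subspace of dimension at most $m\kappa_0$. For the resulting
$U$, the dimension of $U\cap E_I$ is at least $s+m$ if $I$ is qualified, and at
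most $s$ otherwise.

Over a large enough field there are subspaces $U''\subset U'\subseteq U$, of
codimensions $s+m$ and $s$ in $U$, which are in general position with respect to
all $U\cap E_I$. For qualified $I$ this means $(U\cap E_I)+U''=U$, so
$U'\subseteq E_I+U''$. For unqualified $I$ it means $U'\cap E_I=0$, so
$U'\cap(E_I+U'')=U''$. Factor the ambient space by $U''$, and take
$E_0=U'/U''$. The result is a linear scheme for $\Gamma$ with a secret of
dimension $m$ and shares of dimension at most $m\kappa_0$.
\end{proof}

Two questions remain open. The first is whether $\sigma(\Gamma)$, or even
$\lambda(\Gamma)$, is $O(\sqrt n)$ for every bipartite $\Gamma$. We do not know
whether the polymatroids of Theorem \ref{thm:main} have entropic multiples, and
by Corollary \ref{cor:main} a negative answer cannot come from the Shannon
inequalities alone. The second is the best constant in Corollary
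\ref{cor:main}. Our $C$ is very large, and we have not tried to optimize it.

\end{document}
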